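\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[hidelinks]{hyperref}

\newcommand{\Z}{\mathbb Z}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\Detect}{\textup{\textsc{Detect}}_\mu}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Escaping many moving sensing disks: PSPACE-hardness of the value
and a quasi-polynomial algorithm with speed and range margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of \(N\) pursuers with sensing disks must keep one faster evader
detected for as long as possible. Motion is simple and takes place in the
plane, without obstacles. For two identical pursuers, Rubio and Ruiz
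identified the value with a geometric escape time and computed it by a
finite algorithm. We show that, for every fixed rational evader speed
\(\mu>1\) and every \(\delta\in(0,1/4)\), it is PSPACE-hard to distinguish
a value of at least \(N^{1/2-\delta}\) from a value of at most
\(N^\delta\), even when all pursuers have unit speed and unit radius. The
geometric escape time can exceed the value by the same gap. With a
tolerance \(1/K\) on the radius, and with \(K\) and the horizon given in
unary, the decision problem is PSPACE-complete. A fixed margin in speed
and range makes the game much easier. For any team with speeds and radii
at most one, equal or not, we compute a strategy that keeps detection for
at least the value of the game, provided that each speed and each radius
is increased by \(\eps\). For fixed \(\mu\), the running time is
\(N^{O(\eps^{-6}\log N)}\) times a polynomial in the input length.
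\end{abstract}

\noindent\emph{Keywords:} Pursuit--evasion games, differential games,
multiple pursuers, sensing, computational complexity, resource
augmentation

\section{Introduction}
\label{sec:intro}
A slow sensor cannot follow a fast intruder for long. A team of slow
sensors can do better by passing the intruder from one member to the
next. To plan such a relay one has to know, from the initial positions,
how long it can last and how it should be run.

Rubio and Ruiz~\cite{rubioruiz} solved this problem for two identical
pursuers. The value of their game is the \emph{geometric escape time}
\(U\), the infimum of the times at which the evader can stand at a point
that no pursuer could be sensing by then. The evader needs no
observations to achieve this time, up to an arbitrarily small error. They
ask what happens for larger teams and for unequal speeds and radii. The
present paper answers the computational form of that question.

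\paragraph{Main result}
Let the evader have speed \(\mu>1\), a fixed rational number, and let
\(V\) be the value of the game with \(N\) pursuers.
\begin{quote}
\emph{For identical pursuers of unit speed and radius, and for every
\(\delta\in(0,1/4)\), it is PSPACE-hard to distinguish
\(V\ge N^{1/2-\delta}\) from \(V\le N^\delta\) (Theorem~\ref{thm:hard}).
For any team with speeds and radii at most one, and every fixed
\(\eps>0\), a strategy that keeps detection until \(V\) with speeds and
radii increased by \(\eps\) can be computed in quasi-polynomial time
(Theorem~\ref{thm:algorithm}).}
\end{quote}
Hence, unless \(\mathrm P=\mathrm{PSPACE}\), no formula that can be
evaluated in polynomial time gives even the order of magnitude of the
value for general teams. The instance consists only of the initial
positions. The second statement shows that, with a fixed margin, the cost
of solving the game is far from exponential in the dimension \(2N+2\) of
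its state.

\paragraph{Related work}
Simple motion is the basic model of Isaacs~\cite{isaacs}, and the
surveillance--evasion game with one pursuer was studied by Lewin and
Breakwell~\cite{lewin}. Besides~\cite{rubioruiz}, two sensing pursuers
are treated in~\cite{braun}, against an evader with bounded turning rate.
Grid methods for the Isaacs equation have a cost exponential in \(N\).
Decomposition into smaller games avoids this cost under additional
hypotheses~\cite{festa}.

Hardness is known for several other pursuit games. Reif and
Tate~\cite{reiftate} proved that a continuous pursuit game among
polyhedral obstacles in three dimensions is hard for exponential time,
and gave approximation algorithms. A problem of maintaining visibility
among obstacles is NP-complete~\cite{murrieta}. Cops and Robbers on
graphs is EXPTIME-complete~\cite{kinnersley}. The closest discrete
relative of the detection game is the spy game, in which slow guards must
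stay near a fast spy. It is NP-hard, and a directed variant is
PSPACE-hard~\cite{cohen}. In these results the instance is encoded in the
obstacles or in the graph, neither of which is available here.
Gillott~\cite{gillott} uses multiscale strategies to bound the number of
cops needed to keep covering a fast robber on a grid. That work concerns
freely placed teams, whereas we ask for the value from a given state.

\paragraph{Contributions}
\begin{enumerate}
\item \emph{Hardness at every rational speed ratio.}
Theorem~\ref{thm:hard} holds under both information conventions
of~\cite{rubioruiz}, and it survives a change of \(N^{-\delta}\) in the
radius. It also shows, with no complexity assumption, that \(U/V\) can be
as large as \(N^{1/2-2\delta}\).
\item \emph{An algorithm for unequal teams.}
Theorem~\ref{thm:algorithm} returns a number between the values of the
original and the strengthened team, together with a strategy for the
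latter that uses only sampled positions of the evader.
\item \emph{Completeness.} The decision problem with unary horizon and
radius tolerance is PSPACE-complete (Theorem~\ref{thm:complete}). Unless
the polynomial hierarchy collapses, its positive instances do not all
have controllers of polynomial size, however much time is spent designing
them (Corollary~\ref{cor:controller}).
\end{enumerate}

\paragraph{How the proofs fit together}
The reduction starts from an observation in~\cite{rubioruiz}: two sensing
disks can close a gap just as the evader arrives, and the value then
jumps. We build many such gaps near one ray and use them to encode a
quantified Boolean formula.
\begin{itemize}
\item Most pursuers form \emph{walls}. They detect the evader everywhere
except near finitely many points of space-time, the \emph{checks}, which
they cannot reach (Lemma~\ref{lem:walls}).
\item The checks lie on parallel \emph{lanes}. Moving sideways delays the
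evader, so it can use only one lane, and it gives up lanes as time passes
(Lemma~\ref{lem:pocket}). The order in which it gives them up sets the
universal variables.
\item Each of the \(n\) variables has one pursuer, which must choose
between two destinations at a prescribed time (Lemma~\ref{lem:commit}).
\item A lane has \(n+1\) checks, so some pursuer must cover two. This is
possible only from the destination of a literal that belongs to the lane
(Lemma~\ref{lem:double}).
\end{itemize}
The algorithm rests on the fact that a slightly faster pursuer at range
\(d\) can act on information that is old by an amount proportional to
\(1+d\). It is then enough to count the pursuers in \(O(\log N)\) cells.

\paragraph{Organization}
Section~\ref{sec:formulation} fixes the model. Sections~\ref{sec:lanes}
and~\ref{sec:commit} construct the hard instances, and
Section~\ref{sec:hard} determines who wins them.
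Section~\ref{sec:algorithm}, which can be read independently of the
construction, gives the algorithm. Section~\ref{sec:complete} proves
completeness, and Section~\ref{sec:conclusion} lists open problems.

\section{Problem formulation}
\label{sec:formulation}

\subsection{Dynamics and payoff}
The evader \(E\) starts at the origin, and pursuer \(i\) starts at
\(P_i^0\), for \(i=1,\dots,N\) with \(N\ge2\). The paths are Lipschitz,
with
\[
 \lVert\dot E\rVert\le\mu,\qquad \lVert\dot P_i\rVert\le v_i.
\]
Pursuer \(i\) has sensing radius \(R_i\). The team maximizes, and the
evader minimizes,
\[
 t_f=\inf\{t\ge0:\ \norm{E(t)-P_i(t)}>R_i\ \text{for all }i\}.
\]
An \emph{identical team of radius \(R\)} has \(v_i=1\) and \(R_i=R\) for
all \(i\). In~\cite{rubioruiz} the players always move at full speed;
Remark~\ref{rem:fullspeed} shows that the hardness result holds in that
model too.

The rational number \(\mu>1\) is fixed throughout, and all implicit
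constants may depend on it. We put
\[
 B=\frac1{\mu-1},\qquad \kappa=\sqrt{1-\mu^{-2}},\qquad m=\mu^2-1.
\]

\subsection{Strategies and value}
A strategy maps the opponent's paths to one's own. It is
\emph{nonanticipative} if, for every \(t\), its output on \([0,t]\)
depends only on its input on \([0,t]\)~\cite{elliottkalton}. With
\(\mathcal B\) and \(\mathcal A\) ranging over the nonanticipative
strategies of the team and of the evader, set
\[
 V_P=\sup_{\mathcal B}\inf_E t_f(E,\mathcal B[E]),\qquad
 V_E=\inf_{\mathcal A}\sup_P t_f(\mathcal A[P],P).
\]
Following~\cite{rubioruiz}, we call \(V=V_P\) the value.

A strategy is \emph{sampled} if there are finitely many fixed times,
beginning with \(0\), such that its path from each of them to the next
(or forever, after the last) depends only on the opponent's path up to
that time. A sampled strategy is nonanticipative. Against any
nonanticipative strategy of the opponent it generates a consistent play,
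constructed one interval after another. Therefore \emph{a bound on
\(t_f\) guaranteed by a sampled strategy holds for both \(V_P\) and
\(V_E\)}.

\subsection{Escape time and the decision problem}
For an identical team of radius \(R\), the geometric escape time
of~\cite{rubioruiz} reads
\begin{equation}\label{eq:U}
 U=\inf\{t\ge0:\ \text{some }Q\text{ has }\norm Q<\mu t\text{ and }
 \norm{Q-P_i^0}\ge R+t\text{ for all }i\}.
\end{equation}
We shall also use a bound that does not depend on the positions.

\begin{proposition}[Straight run]\label{prop:straight}
If \(v_i\le1\) and \(R_i\le1\) for all \(i\), then \(V\le2BN\).
\end{proposition}
\begin{proof}
Let the evader run along the first axis at speed \(\mu\). The first
coordinate of \(E-P_i\) grows at rate at least \(\mu-1\), so the times at
which pursuer \(i\) detects the evader lie in an interval of length
\(2B\). These \(N\) intervals cover \([0,t_f)\).
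\end{proof}

An instance of the promise problem \(\Detect\) consists of rational
initial positions for an identical team and of positive integers \(H\)
and \(K\), written in unary. It is \emph{positive} if \(V\ge H\) with
radius \(1-1/K\), and \emph{negative} if \(V<H\) with radius \(1+1/K\).
An algorithm must answer correctly in these two cases.

\section{Lanes, checks, and walls}
\label{sec:lanes}
Let \(\Phi\) be a closed quantified Boolean formula with variables
\(\xi_1,\dots,\xi_n\), quantified in this order, whose matrix is a
conjunction of clauses. Each clause has one, two, or three literals, on
distinct variables. Deciding whether \(\Phi\) is true is
PSPACE-complete~\cite{stockmeyer}. By adding unused variables, we assume
that there are at most \(n\) clauses and that \(n\) exceeds any constant
required below.

\subsection{Scales}
We use the parameters
\begin{equation}\label{eq:scales}
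\begin{gathered}
 T=n^8,\qquad \omega=n^{-15},\qquad g=n^{-33},\qquad \zeta=n^{-34},\\
 w=n^{-78},\qquad \lambda=\frac{w^2}{2\mu T}=\frac{n^{-164}}{2\mu},\qquad
 \rho=n^{-171},
\end{gathered}
\end{equation}
and a horizon \(H=n^\alpha\), where \(\alpha\ge9\) is a fixed integer. No
attempt is made to optimize the exponents. The relevant times are
\[
 t_j=\frac{jT}{3n},\qquad t_j'=t_j+n^2\quad(1\le j\le n),\qquad
 t_*=T-n^5 .
\]
The team will fix \(\xi_j\) at time \(t_j\), and the evader will inspect
the choice at time \(t_j'\). At time \(t_*\) the team will learn the
evader's lane.

\subsection{The lag of the evader}
Write \(E(t)=(\mu t-s(t),\,y(t))\). The \emph{lag} \(s\) is nonnegative
and nondecreasing. In a time \(\Delta\), the evader can change \(y\) by
\(u\) and \(s\) by \(\sigma\) exactly when
\(u^2\le\sigma(2\mu\Delta-\sigma)\). Every evader path therefore
satisfies
\begin{equation}\label{eq:necessary}
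 \big(y(t)-y(t')\big)^2\le2\mu(t-t')\,s(t)\qquad(0\le t'\le t).
\end{equation}
Conversely, if \(\Delta\ge1\), a straight move is feasible whenever
\begin{equation}\label{eq:sufficient}
 (1+n^{-7})\frac{u^2}{2\mu\Delta}\ \le\ \sigma\ \le\ 10n^2\lambda .
\end{equation}

\subsection{Lanes and checks}
A \emph{lane} \(p\) has a set of literals \(C_p\), an offset \(Y_p\), and
a lag \(\eta_p\). Its path is
\[
 L_p(t)=(\mu t-\eta_p,\ Y_p),\qquad t\ge T.
\]
There is one \emph{clause lane} for each clause of \(\Phi\), and there are
two \emph{literal lanes} for each universal variable:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll@{}}
\toprule
\(C_p\) & \(Y_p\) & \(\eta_p\)\\
\midrule
the \(l\)th clause & \((n+l)w\) & \(10n^2\lambda\)\\
\(\{\xi_j\}\), with \(\xi_j\) universal & \(jw\)
 & \(j^2w^2/[2\mu(T-t_j+n^2)]\)\\
\(\{\neg\xi_j\}\), with \(\xi_j\) universal & \(-jw\)
 & \(j^2w^2/[2\mu(T-t_j+n^2)]\)\\
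\bottomrule
\end{tabular}
\end{center}
Number the lanes \(p=1,2,\dots\); there are at most \(3n\) of them. The
offsets are distinct multiples of \(w\), and
\begin{equation}\label{eq:lanebounds}
 |Y_p|\le2nw,\qquad \lambda\le\eta_p\le10n^2\lambda .
\end{equation}

Put \(D=5B\). For \(i=1,\dots,2n\), \emph{slot} \(i\) is the time
interval \([\tau_i,\tau_i+2B]\), and \(A_i\) is its \emph{post}, where
\[
 \tau_i=T+iD,\qquad A_i=(\mu\tau_i+1,\ 0).
\]
Slot \(2j-1\) belongs to the literal \(\xi_j\), and slot \(2j\) to
\(\neg\xi_j\). A pursuer that is at \(A_i\) at time \(\tau_i\), and then
moves with velocity \((1,0)\), is said to \emph{escort} slot \(i\). Its
position is
\begin{equation}\label{eq:escort}
 \big(\mu t+1-(\mu-1)(t-\tau_i),\ 0\big),
\end{equation}
which is within unit distance of \((\mu t,0)\) throughout the slot.

Lane \(p\) receives \(n+1\) \emph{check times}:
\begin{itemize}
\item the two times \(\tau_i+pg\) and \(\tau_i+2B-pg\), for each slot
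\(i\) of a literal in \(C_p\);
\item the single time \(\tau_i+pg\), for each of the first
\(n+1-2|C_p|\) other slots.
\end{itemize}
A \emph{check} of lane \(p\) is a pair \((Q,\bar t)\), where \(\bar t\) is
one of these times and \(Q=L_p(\bar t)\). Any two check times, of the same
lane or of different lanes, differ by at least \(g\). A pursuer
\emph{covers} the check if \(\norm{P(\bar t)-Q}\le1+\rho\).

We say that slot \(i\) is \emph{open} to a pursuer at time \(t\le T\) if
\begin{equation}\label{eq:open}
 \norm{P(t)-A_i}\le\tau_i-t+\omega,
\end{equation}
and \emph{closed} otherwise.

\begin{lemma}[Covering two checks]\label{lem:double}
If a pursuer of speed at most one covers two checks of lane \(p\), then
the slot of some literal in \(C_p\) is open to it at every time
\(t\le T\).
\end{lemma}
\begin{proof}
Let \(Z\) and \(Z'\) be the values of \(P-L_p\) at the earlier and the
later check time, and let \(\Delta\) be the time between them. Then
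\(\norm Z,\norm{Z'}\le1+\rho\), and the first coordinates satisfy
\(Z'_x\le Z_x-(\mu-1)\Delta\). Hence \(\Delta\le2B(1+\rho)\). Different
slots are at least \(3B\) apart, so both checks lie in one slot \(i\),
which belongs to a literal in \(C_p\), and \(\Delta=2B-2pg\). It follows
that
\[
 Z_x\ge-(1+\rho)+(\mu-1)\Delta=1-O(ng),\qquad
 \norm{Z-(1,0)}^2=\norm Z^2-2Z_x+1=O(ng).
\]
The earlier check time is \(\tau_i+pg\), so
\(\norm{P(\tau_i)-A_i}=O(\sqrt{ng}+ng+nw)=O(n^{-16})\). This is at most
\(\omega\), and \eqref{eq:open} follows from the speed bound.
\end{proof}

The \emph{pocket} of a check \((Q,\bar t)\) of lane \(p\) is the set of
pairs \(\big((\mu t-s,y),t\big)\) with \(s\ge0\) and
\begin{equation}\label{eq:pocket}
 |t-\bar t|<\zeta,\qquad s+\mu\kappa|y-Y_p|\le\eta_p+4\mu\rho .
\end{equation}
An evader that enters a pocket has revealed its intention long before.

\begin{lemma}[Entering a pocket]\label{lem:pocket}
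Suppose that \((E(t),t)\) lies in the pocket of a check of lane \(p\).
Then:
\begin{enumerate}
\item[\textup{(i)}] \(|y(t_*)-Y_p|<w/2\);
\item[\textup{(ii)}] if \(p\) is a literal lane of \(\xi_j\), then
\(Y_p\,y(t_j)>0\).
\end{enumerate}
\end{lemma}
\begin{proof}
We have \(T\le t\le T+O(n)\). Since \(\rho=O(n^{-7}\lambda)\),
\eqref{eq:lanebounds} and \eqref{eq:pocket} give
\begin{equation}\label{eq:inpocket}
 s(t)\le\big(1+O(n^{-7})\big)\eta_p,\qquad
 |y(t)-Y_p|=O(n^2\lambda)\le n^{-7}w .
\end{equation}
By \eqref{eq:necessary},
\[
 \big(y(t)-y(t_*)\big)^2\le2\mu\cdot2n^5\cdot11n^2\lambda=22w^2/n,
\]
which proves (i).

For (ii), suppose that \(Y_p\,y(t_j)\le0\). Then
\(|y(t)-y(t_j)|\ge(1-n^{-7})jw\). Also
\(t-t_j\le(1+O(n^{-7}))(T-t_j)\). By \eqref{eq:necessary},
\[
 s(t)\ge\big(1-O(n^{-7})\big)\frac{j^2w^2}{2\mu(T-t_j)}
 \ge\big(1-O(n^{-7})\big)(1+n^{-6})\,\eta_p,
\]
contrary to \eqref{eq:inpocket}.
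\end{proof}

\subsection{The walls}
Place two pursuers, called \emph{wall pursuers}, at every point
\(X\in\rho\Z^2\) such that
\begin{equation}\label{eq:wall}
 \norm X\le(\mu+1)H+2,\qquad
 \norm{X-Q}>1+\bar t+\rho\quad\text{for every check }(Q,\bar t).
\end{equation}
\emph{No wall pursuer can cover a check}, however it moves. In the
\emph{wall motion}, the two pursuers at each point move with the constant
unit velocities
\[
 \nu_+=(1/\mu,-\kappa),\qquad \nu_-=(1/\mu,\kappa).
\]
Two fronts with these normals meet in a corner that advances at exactly
the evader's speed. This is the borderline case of the corner completion
test in~\cite{rubioruiz}.

\begin{lemma}[Only the pockets remain]\label{lem:walls}
Let \(0\le t\le H\) and \(\norm E\le\mu t\), and suppose that \((E,t)\)
lies in no pocket. Under the wall motion, some wall pursuer is within
\(1-\rho\) of \(E\) at time \(t\).
\end{lemma}
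\begin{proof}
Write \(E=(\mu t-s,y)\), with \(s\ge0\), and put
\(X_\pm=E-(1+t)\nu_\pm\). We claim that one of the two signs satisfies
\begin{equation}\label{eq:wallclaim}
 \norm{Q-X_\pm}>1+\bar t+4\rho\qquad\text{for every check }(Q,\bar t).
\end{equation}
Granting this, take \(X\in\rho\Z^2\) within \(\rho\) of
\(X_\pm+2\rho\nu_\pm\). It satisfies \eqref{eq:wall}, and
\(\norm{X+t\nu_\pm-E}\le(1-2\rho)+\rho\), as required.

For a check of lane \(p\) we have
\(Q-E=\big(\mu(\bar t-t)+s-\eta_p,\ Y_p-y\big)\). The components of
\(Q-X_\pm\) along \(\nu_\pm\) and along the orthogonal unit vector
\(\nu_\pm^\perp=(\kappa,\pm1/\mu)\) are
\begin{align}
 \nu_\pm\cdot(Q-X_\pm)&=1+\bar t+\beta_\pm,\qquad
 \beta_\pm=\frac{s-\eta_p}{\mu}\pm\kappa(y-Y_p),\label{eq:normal}\\
 \nu_\pm^\perp\cdot(Q-X_\pm)&=\mu\kappa(\bar t-t)+\kappa(s-\eta_p)
 \pm\frac{Y_p-y}{\mu}.\label{eq:tangent}
\end{align}

\emph{Far from the ray.} Suppose that \(s/\mu+\kappa|y|\ge3nw\), and
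choose the sign with \(\pm y=|y|\). By \eqref{eq:lanebounds}, every check
has \(\beta_\pm\ge nw-10n^2\lambda>4\rho\). Thus \eqref{eq:normal} gives
\eqref{eq:wallclaim}.

\emph{Near the ray.} Otherwise \(s\), \(|y|\), and \(|\beta_\pm|\) are
\(O(nw)\). For a check with \(|\bar t-t|\ge\zeta\), and for either sign,
\eqref{eq:normal} and \eqref{eq:tangent} give
\[
 \norm{Q-X_\pm}^2\ge(1+\bar t)^2-O(Tnw)+\tfrac12(\mu\kappa\zeta)^2
 >(1+\bar t+4\rho)^2,
\]
because \(\zeta^2=n^{-68}\) and \(Tnw=n^{-69}\). Since \(g>2\zeta\), at
most one check has \(|\bar t-t|<\zeta\). If there is one, choose the sign
with \(\pm(y-Y_p)=|y-Y_p|\) for its lane. The second inequality in
\eqref{eq:pocket} fails for this check, and its failure says exactly that
\(\beta_\pm>4\rho\).
\end{proof}

\section{Pursuers that must commit}
\label{sec:commit}
We now add one \emph{variable pursuer} \(P_j\) for each \(\xi_j\). Fix
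\(j\) and put \(r=\tau_{2j-1}-t_j\), so that \(2T/3\le r\le T\). The two
posts of \(\xi_j\) differ by \((\mu D,0)\), and \(D<\mu D<2r+D\). Hence
there is a unique point \(W_j\) above the first axis for which
\[
 A_{2j-1}=W_j+ra,\qquad A_{2j}=W_j+(r+D)a'
\]
with unit vectors \(a\) and \(a'\). Define
\begin{equation}\label{eq:start}
 b=\frac{a+a'}{\norm{a+a'}},\qquad P_j^0=W_j-t_jb .
\end{equation}
The pursuer has two \emph{standard runs}. In both it moves with velocity
\(b\) until it reaches \(W_j\) at time \(t_j\). It then uses velocity
\(a\) or \(a'\), and arrives at the chosen post \(A_i\) at time
\(\tau_i\).

\begin{lemma}[Commitment]\label{lem:commit}
The pursuer \(P_j\) has the following properties.
\begin{enumerate}
\item[\textup{(i)}] At time \(0\), every slot other than \(2j-1\) and
\(2j\) is closed to it.
\item[\textup{(ii)}] However it moves, at least one of the slots \(2j-1\)
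and \(2j\) is closed to it at time \(t_j'\).
\item[\textup{(iii)}] If it follows either standard run until \(t_*\),
then for any given check \((Q,\bar t)\) it can reach \(Q\) by time
\(\bar t\).
\end{enumerate}
\end{lemma}
\begin{proof}
The law of cosines, applied to the three angles of the triangle
\(W_jA_{2j-1}A_{2j}\), gives
\begin{equation}\label{eq:cosines}
 1-a\cdot a'=\frac{mD^2}{2r(r+D)},\qquad
 a_x=\frac1\mu-\frac{mD}{2\mu r},\qquad
 a'_x=\frac1\mu+\frac{mD}{2\mu(r+D)} .
\end{equation}
Put \(\chi=1-b\cdot a=1-b\cdot a'\). Then \(a+a'=2(1-\chi)b\) and
\(1-a\cdot a'=2\chi(2-\chi)\), so
\begin{equation}\label{eq:chi}
 \chi=(1+o(1))\frac{mD^2}{8r^2}=\Theta(n^{-16}).
\end{equation}

\emph{Proof of (i).} The function
\(f(\tau)=\norm{(\mu\tau+1,0)-P_j^0}^2-\tau^2\) is quadratic with leading
coefficient \(m\). Since \(A_{2j-1}-P_j^0=t_jb+ra\) and
\(A_{2j}-P_j^0=t_jb+(r+D)a'\), its values at \(\tau_{2j-1}\) and
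\(\tau_{2j}\) are \(-2t_jr\chi\) and \(-2t_j(r+D)\chi\). Therefore
\[
 f(\tau)=m(\tau-\tau_{2j-1})(\tau-\tau_{2j})-2t_j(\tau-t_j)\chi .
\]
Take \(\tau=\tau_i\) for any other slot. The first term is at least
\(2mD^2\). The subtracted term is at most \(mD^2\), by \eqref{eq:chi},
because \(t_j\le r/2\) and \(\tau_i-t_j=(1+o(1))r\). Hence
\(\norm{A_i-P_j^0}^2\ge\tau_i^2+mD^2\). This exceeds
\((\tau_i+\omega)^2\), since \(T\omega=n^{-7}\).

\emph{Proof of (ii).} Suppose that both slots are open, and let
\(Z=P_j(t_j')-W_j\). Projecting \eqref{eq:open} on \(a\) gives
\(r-a\cdot Z\le r-n^2+\omega\), that is, \(a\cdot Z\ge n^2-\omega\).
Likewise \(a'\cdot Z\ge n^2-\omega\). Averaging yields
\((1-\chi)\,b\cdot Z\ge n^2-\omega\). The speed bound and
\eqref{eq:start} give \(b\cdot Z\le t_j'-t_j=n^2\). Thus
\(\chi n^2\le\omega=n^{-15}\), contrary to \eqref{eq:chi}.

\emph{Proof of (iii).} We treat the run with velocity \(a\), toward
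\(A_i\); the other is identical. At time \(t_*\) the pursuer is at
\(A_i-Sa\), where \(S=\tau_i-t_*\ge n^5\). For a check of lane \(p\), the
vector
\[
 Z=Q-A_i=\big(\mu(\bar t-\tau_i)-1-\eta_p,\ Y_p\big)
\]
has length \(O(n)\), and \eqref{eq:cosines} gives
\(a\cdot Z=\bar t-\tau_i-1/\mu+O(n^{-7})\). The distance to \(Q\) is
\[
 \norm{Sa+Z}\le S+a\cdot Z+\frac{\norm Z^2}{2S}
 =\bar t-t_*-\frac1\mu+O(n^{-3})<\bar t-t_* .\qedhere
\]
\end{proof}

\section{Hardness of the value}
\label{sec:hard}
The team of \(\Phi\) consists of the wall pursuers and the \(n\) variable
pursuers, all of speed one.

\subsection{The pursuer strategy}
\begin{proposition}\label{prop:true}
If \(\Phi\) is true, the team has a sampled strategy that keeps some
pursuer within \(1-\rho\) of the evader at every time in \([0,H]\).
\end{proposition}
\begin{proof}
\emph{The strategy.} The wall pursuers use the wall motion. At time
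\(t_j\), when \(P_j\) has reached \(W_j\), the team assigns a value to
\(\xi_j\). A universal variable is set to true if \(y(t_j)\ge0\), and to
false otherwise. An existential variable is set so that the remaining
formula stays true. Then \(P_j\) continues along the standard run toward
the post of the literal that has become true. After time \(t_n\), every
clause contains a true literal.

At time \(t_*\), at most one lane \(p\) satisfies \(|y(t_*)-Y_p|<w/2\).
Suppose that there is such a lane and that \(C_p\) contains a true
literal. The pursuer of one such literal completes its run and escorts
its slot, which contains two checks of the lane. The other \(n-1\)
variable pursuers are matched with the other \(n-1\) checks of the lane.
By Lemma~\ref{lem:commit}(iii), each reaches the point of its check in
time, and it waits there. If no such lane and literal exist, the variable
pursuers stop.

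\emph{Detection.} By Lemma~\ref{lem:walls}, we need only consider a time
\(t\) at which \((E(t),t)\) lies in the pocket of a check \((Q,\bar t)\)
of some lane \(p\). By Lemma~\ref{lem:pocket}(i), \(p\) is the lane
identified at time \(t_*\). The set \(C_p\) contains a true literal: for a
clause lane this was noted above, and for a literal lane it follows from
Lemma~\ref{lem:pocket}(ii) and the rule for universal variables. So a
pursuer has been assigned to the check.

We have \(|t-\bar t|<\zeta\) and \(\norm{E(t)-(\mu t,0)}=O(nw)\). If the
assigned pursuer is at \(Q\) at time \(\bar t\), its range at time \(t\)
is \(O(\zeta)\). If it escorts slot \(i\), then
\(\tau_i+g/2\le t\le\tau_i+2B-g/2\), and by \eqref{eq:escort} its range
is at most
\[
 1-(\mu-1)g/2+O(nw)<1-\rho .\qedhere
\]
\end{proof}

\subsection{The evader strategy}
\begin{proposition}\label{prop:false}
If \(\Phi\) is false, the evader has a sampled strategy that puts it
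farther than \(1+\rho\) from every pursuer at some time before \(2T\).
\end{proposition}
\begin{proof}
Call a literal of \(\xi_j\) \emph{dead} if its slot is closed to \(P_j\)
at time \(t_j'\). By Lemma~\ref{lem:commit}(ii), each variable has a dead
literal.

\emph{A dead lane suffices.} Suppose that the evader follows \(L_p\) from
time \(T\) on, and that every literal in \(C_p\) is dead. The slot of such
a literal is closed to its own pursuer at the inspection time, and to the
other variable pursuers at time \(0\), by Lemma~\ref{lem:commit}(i). By
Lemma~\ref{lem:double}, each of the \(n\) variable pursuers covers at most
one check of the lane. The wall pursuers cover none. One of the \(n+1\)
checks is therefore uncovered, and the evader passes through it before
time \(2T\).

\emph{The strategy.} Put \(t_0'=0\). The evader assigns the variables in
order. It keeps the remaining formula false, and it makes sure that every
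false literal is dead. Round \(j\) occupies \([t_{j-1}',t_j']\).
\begin{enumerate}
\item If \(\xi_j\) is existential, the evader moves straight to \(y=0\).
At time \(t_j'\) it assigns \(\xi_j\) so that a dead literal becomes
false. The remaining formula is false for either value.
\item If \(\xi_j\) is universal, the evader chooses, at the start of the
round, a value that keeps the remaining formula false. It moves straight
to \(y=n^{-4}w\) if the value is true, and to \(y=-n^{-4}w\) otherwise. If
at time \(t_j'\) the true literal is dead, the evader ends the rounds and
heads for the lane of that literal. Otherwise the false literal is dead,
and the rounds continue.
\end{enumerate}
If all \(n\) rounds are completed, some clause has only false, hence
dead, literals, and the evader heads for its lane. In both cases, heading
for lane \(p\) means moving straight to \(L_p(T)\) and then following
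\(L_p\).

\emph{Feasibility.} In each round the evader takes the smallest lag
increment allowed by \eqref{eq:sufficient}. There \(\Delta\ge T/(3n)\) and
\(|u|\le2n^{-4}w\), so the increment is at most \(24n^{-7}\lambda\).
Hence
\begin{equation}\label{eq:feintlag}
 s(t_j')\le24n^{-6}\lambda
\end{equation}
after every completed round. It remains to check \eqref{eq:sufficient}
for the move to \(L_p(T)\), for which \(\sigma=\eta_p-s(t_j')\).

For a literal lane, the evader is on the side of that lane, so
\(|u|=(j-n^{-4})w\), and \(\Delta=T-t_j-n^2\). Therefore
\[
 \frac{u^2}{2\mu\Delta}
 =\eta_p\Big(1-\frac{n^{-4}}j\Big)^2\,\frac{T-t_j+n^2}{T-t_j-n^2}
 \le\big(1-n^{-5}+O(n^{-6})\big)\eta_p .
\]
By \eqref{eq:lanebounds} and \eqref{eq:feintlag},
\(\sigma\ge(1-24n^{-6})\eta_p\), so \eqref{eq:sufficient} holds. For a
clause lane, \(|u|\le(2n+1)w\) and \(\Delta\ge T/2\). Then
\(u^2/(2\mu\Delta)\le9n^2\lambda\) and \(\sigma\ge(10n^2-1)\lambda\), so
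\eqref{eq:sufficient} holds again.
\end{proof}

\subsection{The theorem}
\begin{theorem}[Hardness]\label{thm:hard}
Fix a rational \(\mu>1\) and \(\delta\in(0,1/4)\). From \(\Phi\) one can
compute in polynomial time rational initial positions for an identical
team of \(N\) pursuers such that, for every radius \(R\) with
\(|R-1|\le N^{-\delta}\):
\begin{enumerate}
\item[\textup{(i)}] if \(\Phi\) is true, then
\(V_P,V_E\ge N^{1/2-\delta}\);
\item[\textup{(ii)}] if \(\Phi\) is false, then \(V_P,V_E\le N^\delta\);
\item[\textup{(iii)}] in both cases, \(U\ge N^{1/2-\delta}\).
\end{enumerate}
In particular, distinguishing \textup{(i)} from \textup{(ii)} is
PSPACE-hard for \(R=1\).
\end{theorem}
\begin{proof}
The checks are rational, so the points \eqref{eq:wall} can be listed in
time polynomial in \(n\). Each point \eqref{eq:start} is obtained by a
bounded number of arithmetic operations and square roots. Replace it by a
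rational point within \(\rho/2\). Translating the path of the pursuer by
the same vector changes its ranges by at most \(\rho/2\). For the rounded
instance, Propositions~\ref{prop:true} and~\ref{prop:false} therefore hold
with \(1-\rho/2\) and \(1+\rho/2\).

The disks excluded in \eqref{eq:wall} lie within \(O(T)\) of the origin,
and \(H=n^\alpha\ge nT\). Hence
\(N=\Theta(H^2/\rho^2)=\Theta(n^{2\alpha+342})\). Choose \(\alpha\) with
\(\delta(2\alpha+342)>171\). For large \(n\),
\[
 H\ge N^{1/2-\delta},\qquad 2T\le N^\delta,\qquad N^{-\delta}\le\rho/4 .
\]
Both strategies are sampled, so (i) and (ii) follow.

For (iii), let \(t\le H\) and \(\norm Q\le\mu t\). Some pursuer can be
within \(1-\rho/2<R\) of \(Q\) at time \(t\). Outside the pockets this is
Lemma~\ref{lem:walls}, and inside a pocket it follows from
Lemma~\ref{lem:commit}(iii). For that pursuer \(\norm{Q-P_i^0}<R+t\), so
\eqref{eq:U} gives \(U\ge H\).
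\end{proof}

\begin{remark}[Full speed]\label{rem:fullspeed}
Between sampling times, both strategies follow piecewise linear paths
that are known in advance. A slow segment can be replaced by a full-speed
zigzag with the same endpoints that stays within \(\rho/4\) of it at all
times. The proof leaves this much room, so Theorem~\ref{thm:hard} also
holds for the fixed-speed dynamics of~\cite{rubioruiz}.
\end{remark}

\section{Solving the game with speed and range margins}
\label{sec:algorithm}
In this section the team is arbitrary, with rational initial positions
and rational \(v_i,R_i\in[0,1]\). The symbols introduced in
Sections~\ref{sec:lanes}--\ref{sec:hard} are released. Fix a rational
\(\eps\in(0,1)\). The \emph{strengthened team} has the same initial
positions, speeds \(v_i+\eps\), and radii \(R_i+\eps\). Its value is
denoted by \(V^\eps\). Comparing a strengthened algorithm with the
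original optimum is the resource augmentation of~\cite{kalyan}. The proof
uses two further standard ideas: following a simulated
guide~\cite{krasovskii}, and dynamic programming over a hierarchy of
grids~\cite{arora}.

\subsection{Lattice paths}
Let \(H\) be a positive multiple of a rational time step \(\theta\), and
put \(h=\theta^2/\lceil H\rceil\). A \emph{lattice path} is an evader path
that is linear between consecutive multiples of \(\theta\), has
increments in \(h\Z^2\), and rests after time \(H\).

\begin{lemma}[Rounding the evader]\label{lem:lattice}
Every evader path \(E\) determines a lattice path \(\widehat E\) with
\(\lVert E-\widehat E\rVert\le(\mu+2)\theta\) on \([0,H]\). The
restriction of \(\widehat E\) to \([0,k\theta]\) depends only on
\(E(0),E(\theta),\dots,E(k\theta)\).
\end{lemma}
\begin{proof}
Round both coordinates of each increment of \(E\) toward zero, to a
multiple of \(h\). This does not increase its length. The accumulated
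error is at most \(\sqrt2\,hH/\theta\le2\theta\), and interpolation adds
at most \(\mu\theta\).
\end{proof}

\subsection{A finite game}
Let \(\theta\) be the largest power of two not exceeding \(c_0\eps\),
where \(c_0>0\) is a sufficiently small rational constant depending on
\(\mu\). The implicit constants in the error estimates below do not
depend on \(c_0\). Choose multiples \(v_i'\) and \(R_i'\) of \(\eps/4\)
such that \(v_i'-v_i\) and \(R_i'-R_i\) lie in \([\eps/4,\eps/2]\).
Discard the pursuers with \(\norm{P_i^0}>(\mu+1)H+1\). In the original
game they cannot detect the evader by time \(H\).

The game \(\mathcal G_H\) has one round for each
\(t=0,\theta,\dots,H-\theta\). Each pursuer has its own decision times, the
first of which is \(0\). A round has three steps.
\begin{enumerate}
\item Consider each pursuer \(i\) with decision time \(t\). Let \(X\) be
its position, let \(d=\lVert X-\widehat E(t)\rVert\), and let \(\ell\) be
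the largest power of two not exceeding \(\theta(1+d)\). Its next decision
time \(t'\) is the multiple of \(\ell\) in \((t+\ell,t+2\ell]\). The team
chooses a \emph{destination}
\begin{equation}\label{eq:move}
 X'\in\theta\ell\,\Z^2,\qquad \norm{X'-X}\le v_i'(t'-t),
\end{equation}
and the pursuer moves there at constant velocity during \([t,t']\).
\item The team loses unless the current destination of some pursuer \(i\)
is within \(R_i'\) of \(\widehat E(t)\).
\item The evader chooses the next increment of its lattice path
\(\widehat E\).
\end{enumerate}
The team wins if it survives all rounds. Since \(\ell\ge\theta\), decision
times are multiples of \(\theta\). Since \(v_i'\ge\eps/4\), a legal
destination always exists.

\begin{proposition}[Comparison]\label{prop:comparison}
\leavevmode
\begin{enumerate}
\item[\textup{(i)}] If \(V>H-\theta\), the team wins \(\mathcal G_H\).
\item[\textup{(ii)}] A winning strategy in \(\mathcal G_H\) gives a
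sampled strategy with which the strengthened team keeps detection on
\([0,H]\).
\end{enumerate}
\end{proposition}
\begin{proof}
For a given pursuer, let \(t_k\), \(X_k\), \(d_k\), and \(\ell_k\) be the
quantities of its \(k\)th decision, \(k\ge0\), and put
\(q_k=\theta(1+d_k)\). Then
\begin{equation}\label{eq:steps}
 q_k/2<t_{k+1}-t_k\le2q_k .
\end{equation}
During \([t_k,t_{k+1}]\) both the pursuer and the evader move by
\(O(q_k)\). We use the following consequence twice. Suppose that, at some
time \(t\) in this interval, a point within \(O(q_k)\) of \(X_k\) lies
within distance \(2\) of \(\widehat E(t)\). Then
\(d_k\le2+O(\theta(1+d_k))\), so \(d_k\le3\) and
\begin{equation}\label{eq:near}
 q_k\le4\theta .
\end{equation}

\emph{Proof of (i).} Choose a nonanticipative strategy \(\mathcal B\) of
the original team that keeps detection on \([0,H-\theta]\), and simulate
it against \(\widehat E\). Let \(P\) be the simulated path of pursuer
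\(i\), extended by \(P(t)=P_i^0\) for \(t<0\). At time \(t_k\), choose as
\(X_{k+1}\) a point of \(\theta\ell_k\Z^2\) nearest to
\(P(\sigma_{k+1})\), where
\[
 \sigma_{k+1}=t_{k+1}-2q_k .
\]
By \eqref{eq:steps}, \(\sigma_{k+1}\le t_k\), so this point is known at
time \(t_k\).

We prove \eqref{eq:move} by induction on \(k\). Put \(q_{-1}=q_0\) and
\(\sigma_0=-2q_0\), so that \(X_0=P(\sigma_0)\). If the earlier moves were
legal, the range has changed at rate at most \(\mu+2\), and
\eqref{eq:steps} gives \(|q_k-q_{k-1}|\le2\theta(\mu+2)q_{k-1}\). Hence
\(|q_k-q_{k-1}|=O(\theta q_k)\), and
\[
 |\sigma_{k+1}-\sigma_k|\le t_{k+1}-t_k+O(\theta q_k).
\]
The rounding errors in \(X_k\) and \(X_{k+1}\) are also \(O(\theta q_k)\).
Using \eqref{eq:steps} once more,
\[
 \norm{X_{k+1}-X_k}\le\big(v_i+O(\theta)\big)(t_{k+1}-t_k)
 \le v_i'(t_{k+1}-t_k).
\]

In round \(t\), some simulated pursuer has
\(\lVert P(t)-\widehat E(t)\rVert\le R_i\). Let \(t_k\le t<t_{k+1}\) for
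this pursuer. Since \(|t-\sigma_{k+1}|\le2q_k\), the point \(P(t)\) is
within \(O(q_k)\) of \(X_{k+1}\), and hence of \(X_k\). By
\eqref{eq:near},
\(\lVert X_{k+1}-\widehat E(t)\rVert\le R_i+O(\theta)\le R_i'\). The team
survives the round.

\emph{Proof of (ii).} Against an evader path \(E\), play the winning
strategy against the path \(\widehat E\) of Lemma~\ref{lem:lattice}. This
is a sampled strategy with speeds at most \(v_i'\). In round \(t\), some
pursuer has its destination within \(R_i'\le2\) of \(\widehat E(t)\). By
\eqref{eq:near}, it is within \(O(\theta)\) of that destination. Its
distance from \(E\) throughout \([t,t+\theta]\) is therefore at most
\(R_i'+O(\theta)\le R_i+\eps\).
\end{proof}

\subsection{The theorem}
\begin{theorem}[Quasi-polynomial algorithm]\label{thm:algorithm}
Fix a rational \(\mu>1\). Given a team with rational data and
\(v_i,R_i\in[0,1]\), and a rational \(\eps\in(0,1)\), one can compute a
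number \(W\) with
\[
 V\le W\le V^\eps,
\]
together with a sampled strategy of the strengthened team that guarantees
\(t_f\ge W\). The running time is \(L^{O(1)}N^{O(\eps^{-6}\log N)}\),
where \(L\) is the length of the input.
\end{theorem}
\begin{proof}
\emph{The output.} Solve \(\mathcal G_H\) for every positive multiple \(H\)
of \(\theta\) up to \(2BN+\theta\). Let \(W\) be the largest \(H\) for
which the team wins, and let \(W=0\) if there is none.
Proposition~\ref{prop:comparison}(ii) gives the strategy and the bound
\(W\le V^\eps\). If \(V>0\), then \(H=\theta\lceil V/\theta\rceil\) is
among the horizons tried, by Proposition~\ref{prop:straight}. The team
wins for this \(H\), by Proposition~\ref{prop:comparison}(i). Hence
\(W\ge V\).

\emph{The number of positions.} Consider \(\mathcal G_H\) just after
step~1 of round \(t\). The rest of the game depends on a pursuer only
through its \emph{record} \((v_i',R_i',t',X')\). A position therefore
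consists of \(t\), the point \(\widehat E(t)\), and the multiset of
records. Given \(t\) and \(\widehat E(t)\), we count the possible records.
\begin{itemize}
\item There are \(O(\eps^{-2})\) pairs \((v_i',R_i')\).
\item All ranges are \(O(H+1)\), so the number \(\ell\) used in the
pursuer's last decision takes \(O(\log(H+2))\) values.
\item The time \(t'\) is one of the two multiples of \(\ell\) in
\((t,t+2\ell]\).
\item At the last decision, \(1+d<2\ell/\theta\). Thus \(X'\) is a point
of \(\theta\ell\Z^2\) within \(O(\ell/\theta)\) of \(\widehat E(t)\), which
leaves \(O(\theta^{-4})\) choices.
\end{itemize}
Since \(H=O(N)\), there are \(M=O(\eps^{-6}\log N)\) possible records, and
at most \((N+1)^M\) multisets. The number of pairs \((t,\widehat E(t))\)
is polynomial in \(N/\eps\).

\emph{The computation.} From the initial state, or from a position and an
evader move, the multisets that the team can produce are found by treating
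the pursuers one at a time. We keep the set of attainable partial
multisets, with one witness for each. This set never has more than
\((N+1)^M\) elements. All tests reduce to comparisons of rational numbers.
Backward induction over the rounds then finds the winner, and a winning
move from each winning position, within the stated time.
\end{proof}

\section{Completeness and the size of controllers}
\label{sec:complete}

\begin{theorem}[Completeness]\label{thm:complete}
For every rational \(\mu>1\), the promise problem \(\Detect\) is
PSPACE-complete.
\end{theorem}
\begin{proof}
\emph{Hardness.} Use the rounded instance in the proof of
Theorem~\ref{thm:hard}, with \(H=n^9\) and \(K=2n^{171}\). It is positive
if \(\Phi\) is true and negative if \(\Phi\) is false.

\emph{Membership.} Take the identical team of radius \(1-1/K\), put
\(\eps=1/[K(H+1)]\), and accept if the team wins \(\mathcal G_H\). This
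game has polynomially many rounds, and its positions and moves have
polynomial length. Depth-first search solves it in polynomial space.

Positive instances are accepted, by Proposition~\ref{prop:comparison}(i).
If an instance is accepted, the strengthened team keeps detection on
\([0,H]\). Divide the displacement of each pursuer from its initial
position by \(1+\eps\). The speeds become at most one, and the positions on
\([0,H]\) change by at most \(\eps H\). Detection is then kept with radius
\(1-1/K+\eps+\eps H=1\), so the instance is not negative.
\end{proof}

\begin{remark}[Dependence on the margin]
With the same radius and the same \(\eps\), the test \(W\ge H\) decides
\(\Detect\). The running time in Theorem~\ref{thm:algorithm} therefore
cannot be made quasi-polynomial in both \(L\) and \(1/\eps\), unless every
problem in PSPACE can be solved in quasi-polynomial time.
\end{remark}

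In a positive instance, the preceding proof gives a sampled strategy that
keeps detection with radius one. One might hope that such a strategy
always has a compact implementation, even if it is hard to find. A
\emph{digital controller of size \(S\)} is a Boolean circuit with at most
\(S\) gates, together with a sampling period \(1/S'\), where \(S'\le S\)
is a positive integer. At each sampling time the circuit has access to
the time and to all sampled positions so far, rounded to \(S\) binary
places. It outputs the pursuer velocities for the next period as binary
fractions. A velocity of norm greater than one is replaced by zero.

\begin{corollary}[No small controllers]\label{cor:controller}
Fix a rational \(\mu>1\). Suppose that every positive instance of
\(\Detect\) has a digital controller, of size polynomial in the length of
the instance, that keeps detection with radius one on \([0,H]\) against
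every evader path. Then \(\mathrm{PSPACE}=\Sigma_2^{\mathrm p}\), and the
polynomial hierarchy collapses.
\end{corollary}
\begin{proof}
We guess and verify a circuit, in the manner of Karp and
Lipton~\cite{karplipton}. For a controller with period \(1/S'\), put
\(\theta=1/(\lceil2\mu+3\rceil KS')\). Say that it \emph{passes} if,
against every lattice path with step \(\theta\), it detects the evader
with radius one at all multiples of \(\theta\) in \([0,H]\). A lattice path
has a description of polynomial length, and the play against it can be
simulated in polynomial time. The existence of a passing controller of the
given polynomial size is thus a \(\Sigma_2^{\mathrm p}\) property.

By hypothesis, every positive instance has this property. Conversely, feed
a passing controller with \(\widehat E\) in place of \(E\). By
Lemma~\ref{lem:lattice}, it keeps some pursuer within
\(1+(\mu+1)\theta+(\mu+2)\theta\le1+1/K\) of the evader on \([0,H]\). So no
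negative instance has the property. Theorem~\ref{thm:complete} now gives
\(\mathrm{PSPACE}\subseteq\Sigma_2^{\mathrm p}\).
\end{proof}

\section{Conclusions and open problems}
\label{sec:conclusion}
The geometric escape time asks whether each point that the evader can
reach could be sensed by some pursuer. With two identical pursuers this
decides the game. In a large team, a pursuer may be able to serve any one
of several points but not all of them, and the evader can force it to
choose. These forced choices can express any quantified Boolean formula,
at every rational speed ratio \(\mu>1\). They depend on precise timing. A
fixed margin in speed and range lets distant pursuers act on old
information, and the original optimum can then be matched in
quasi-polynomial time.

The following questions are left open.
\begin{enumerate}
\item \emph{The exact problem.} Our PSPACE algorithm needs a tolerance
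given in unary. Without one, deciding whether \(V\ge H\) is PSPACE-hard,
and we do not know whether it is decidable.
\item \emph{Polynomial time.} Can the factor \(\log N\) be removed from the
exponent in Theorem~\ref{thm:algorithm}? The dependence on \(\eps\) would
also have to improve greatly for the method to be practical.
\item \emph{One margin only.} The algorithm increases both the speeds and
the radii. We do not know the complexity of the game with a fixed margin
in only one of them.
\item \emph{Small teams.} The reduction uses very many pursuers. It does
not exclude an explicit solution for three pursuers, or for two unequal
ones.
\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem{rubioruiz}
J.~Rubio, U.~Ruiz, Escaping two moving sensing disks: Explicit
characteristics and the complete value of a two-pursuer detection game,
arXiv:2611.35754 (2026).

\bibitem{isaacs}
R.~Isaacs, \emph{Differential Games}, Wiley, New York, 1965.

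\bibitem{lewin}
J.~Lewin, J.~V. Breakwell, The surveillance-evasion game of degree,
J. Optim. Theory Appl. 16 (1975) 339--353.

\bibitem{braun}
P.~Braun, D.~Coutinho, T.~L. Molloy, I.~Shames, Semi-explicit solutions to
the prying-pedestrian surveillance-evasion differential game and
extensions to two pursuers, arXiv:2607.21087 (2026).

\bibitem{festa}
A.~Festa, R.~Vinter, Decomposition of differential games, arXiv:1409.4624
(2014).

\bibitem{reiftate}
J.~H. Reif, S.~R. Tate, Continuous alternation: The complexity of pursuit
in continuous domains, Algorithmica 10 (1993).

\bibitem{murrieta}
R.~Murrieta-Cid, R.~Monroy, S.~Hutchinson, J.-P. Laumond, A complexity
result for the pursuit-evasion game of maintaining visibility of a moving
evader, in: Proc. IEEE Int. Conf. on Robotics and Automation, 2008.

\bibitem{kinnersley}
W.~B. Kinnersley, Cops and Robbers is EXPTIME-complete, J. Combin. Theory
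Ser. B 111 (2015) 201--220.

\bibitem{cohen}
N.~Cohen, N.~A. Martins, F.~Mc~Inerney, N.~Nisse, S.~P\'erennes,
R.~Sampaio, Spy-game on graphs: Complexity and simple topologies, Theoret.
Comput. Sci. 725 (2018) 1--15.

\bibitem{gillott}
B.~Gillott, A covering pursuit game, arXiv:2504.14265 (2025).

\bibitem{elliottkalton}
R.~J. Elliott, N.~J. Kalton, The existence of value in differential games,
Mem. Amer. Math. Soc. 126 (1972).

\bibitem{stockmeyer}
L.~J. Stockmeyer, The polynomial-time hierarchy, Theoret. Comput. Sci. 3
(1976) 1--22.

\bibitem{kalyan}
B.~Kalyanasundaram, K.~Pruhs, Speed is as powerful as clairvoyance, J. ACM
47 (2000) 617--643.

\bibitem{krasovskii}
N.~N. Krasovskii, A.~I. Subbotin, \emph{Game-Theoretical Control
Problems}, Springer, New York, 1988.

\bibitem{arora}
S.~Arora, Polynomial time approximation schemes for Euclidean traveling
salesman and other geometric problems, J. ACM 45 (1998) 753--782.

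\bibitem{karplipton}
R.~M. Karp, R.~J. Lipton, Some connections between nonuniform and uniform
complexity classes, in: Proc. 12th ACM Symp. on Theory of Computing, 1980,
pp. 302--309.

\end{thebibliography}
\end{document}
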